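# The exact error class of the proximal point algorithm for accretive operators in $\ell_p^d$, $1<p<\infty$, $p\ne2$, and related spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which errors can be allowed in the algorithm $x_n=J_{r_n}(x_{n-1}+e_n)$ in $\ell_p^d$, where $2\le d<\infty$, $1<p<\infty$ and $p\neq2$. The iterates converge to a zero, for every m-accretive operator having one, every initial point and all steps with $\sum r_n=\infty$, if and only if the partial sums of the errors have finite $\min\{p,2\}$-variation. For a norm of finite dimension $d\ge2$ with Hölder continuous second derivative and power-type convexity, the same criterion, with $2$-variation, is valid precisely when there is no 1-complemented Euclidean plane. We give applications to the Mann iteration and to uncorrelated random errors.

*Key Words:* Accretive operator; Proximal point algorithm; Nonsummable errors; $q$-variation; Zero point.

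*2020 Mathematics Subject Classification:* Primary 47H06, 47J25; Secondary 46B20.

## 1 Introduction-Preliminaries

Let $E$ be a real normed space of finite dimension $d\ge2$. Its convexity is *of power type* if, for some $c>0$ and $\mu\ge2$,
$$\Big\|\frac{u+v}2\Big\|\le r-c\,r^{1-\mu}\|u-v\|^\mu\quad\text{whenever }\|u\|,\|v\|\le r.\tag{1.1}$$
Throughout, $E$ belongs to one of two classes, each with an exponent $q$.

**(A)** The norm satisfies (1.1) and, off the origin, has a locally Hölder continuous second derivative. Here $q=2$.

**(B)** $E=\ell_p^d$ with $1<p<2$. Here $q=p$, and (1.1) holds as well.

Class (A) contains $\ell_p^d$ for $2\le p<\infty$. A *1-complemented Euclidean plane* is a subspace isometric to $\ell_2^2$ which is the range of a linear projection of norm one.

Let $j(x)$ be the derivative of the norm, with $j(0)=0$. Put $\phi(x)=\|x\|^q/q$ and $G=\phi'$, so that $G(x)=\|x\|^{q-1}j(x)$. The map $G$ is $(q-1)$-Hölder, and
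$$\|j(u)-j(v)\|\le C(\|u-v\|/\|u\|)^\alpha,\qquad u\ne0,\quad 0<\alpha\le q-1.\tag{1.2}$$
In class (A), the Hessian $H=\phi''$ is symmetric, homogeneous of degree zero, and $\beta$-Hölder on the unit sphere for some $\beta\in(0,1]$.

An operator $A\subset E\times E$ is *accretive* if $\langle j(x-z),a-b\rangle\ge0$ for all $(x,a),(z,b)\in A$. It is *m-accretive* if, in addition, its resolvents $J_r=(I+rA)^{-1}$, $r>0$, are defined on all of $E$. We study the algorithm
$$x_0\in E,\qquad x_n=J_{r_n}(x_{n-1}+e_n),\qquad r_n>0,\tag{$\Delta$}$$
for m-accretive $A$.

In Hilbert spaces, Rockafellar [16] proved weak convergence to a zero, when one exists, under the conditions $\liminf r_n>0$ and $\sum\|e_n\|<\infty$. Brézis and Lions [2] weakened the step condition to $\sum r_n^2=\infty$, and to $\sum r_n=\infty$ for subdifferentials. For Banach spaces, see Bruck and Reich [4] and Kamimura and Takahashi [9]. Wang, Cho and Qin [17], whose paper is our starting point, treated Mann-type and Halpern-type versions with summable errors. Beyond summability, Le, Mordukhovich and Théra [11] obtain approximate solutions, and Bravo and Cominetti [1] treat martingale noise in the Mann iteration.

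Here we find the exact condition on the errors in $(\Delta)$. For a sequence $z=\{z_n\}$, let
$$V_s(z)=\sup_{n_0<\dots<n_l}\Big(\sum_i\|z_{n_i}-z_{n_{i-1}}\|^s\Big)^{1/s}.$$
Suppose that $E$ has no 1-complemented Euclidean plane. We show that $(\Delta)$ converges to a zero for all m-accretive operators having one, all initial points and all steps with $\sum r_n=\infty$, if and only if the partial sums of $\{e_n\}$ have finite $V_q$. This allows, for example, $e_n=(-1)^nn^{-a}u$ with $u\ne0$ exactly when $a>1/q$. If $E$ has such a plane, convergence can fail even without errors. The results are finite-dimensional, and necessity is not asserted for a single prescribed step sequence.

The geometric condition comes from the work of Lemmens and van Gaans [12] on periodic orbits. Theorem 2.1 is an analogue, for every variation exponent above one, of the finite length of Euclidean descent curves and proximal sequences for convex functions [15, 6]. Theorem 2.2 requires an estimate of Young's type [18] at the endpoint, where Young's inequality fails for general paths. We obtain it by counting exceptional scales, in the spirit of [8].

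For a sequence generated by $(\Delta)$, put $g_n=x_{n-1}+e_n-x_n\in r_nAx_n$. Let $w_n,k_n,\sigma_n$ be the partial sums of $e_n,g_n,r_n$, starting from zero. Thus
$$x_n=x_0+w_n-k_n.$$
The sequence is *exact* if all $e_n$ vanish. The symbol $\bar x$ always denotes an exact sequence with the same operator and steps as $x$. Define
$$\psi(x,\tau)=\inf\{\|x-z\|+\tau\|b\|:(z,b)\in A\}.$$
This function is 1-Lipschitz in $x$, and concave and nondecreasing in $\tau$.

We freely translate and dilate the space and rescale the steps, changing $A$ accordingly. The positive constants $c,C$ depend only on $E$ and on the exponents involved.

The proofs use two known results and three further lemmas.

**Lemma 1.1** ([10]). *Let $x,\hat x$ be exact sequences for the same operator, with the same initial point and with possibly different steps, all at most $\rho$. Then*
$$\|x_n-\hat x_m\|\le2\psi\Big(x_0,\sqrt{(\sigma_n-\hat\sigma_m)^2+\rho(\sigma_n+\hat\sigma_m)}\Big).$$

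**Lemma 1.2** ([5], [12]). *Let $T$ be a nonexpansive self-map of a finite-dimensional strictly convex space. An orbit with a bounded subsequence is bounded. If the space has no 1-complemented Euclidean plane, every bounded orbit converges to a periodic orbit.*

The next lemma is elementary. Part (d) quantifies a classical argument; compare [3].

**Lemma 1.3.**

(a) *If $(z,b)\in A$ and an exact sequence starts at $z$, then $\|g_n\|\le r_n\|b\|$. Along every exact sequence, $\psi(x_n,\tau)$ is nonincreasing.*

(b) *An exact sequence $x_0,\dots,x_N$ satisfies $\frac12\operatorname{diam}x\le\psi(x_0,\sigma_N)\le6\operatorname{diam}x$.*

(c) *If $y=x-\bar x$ and $m<n$, then*
$$\langle G(y_m),y_n-y_m\rangle\le\phi(y_n)-\phi(y_m)\le\sum_{m<i\le n}\langle G(y_i),e_i\rangle.$$

(d) *If a nonexpansive map $T:E\to E$ moves $z_1$ and $z_2$ by at most $a$, and $z\in[z_1,z_2]$, then $\|Tz-z\|^\mu\le Ca(\|z-z_1\|+a)^{\mu-1}$.*

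**Proof.** (a) The pair $(J_rz,(z-J_rz)/r)$ belongs to $A$, and $\|z-J_rz\|\le r\|b\|$. Both claims follow, since $J_r$ is nonexpansive.

(b) For the first inequality, compare with the exact sequence starting at $z$ and use (a). For the second, let $L=\operatorname{diam}x$, $z=J_{\sigma_N}x_0$ and $R=\|x_0-z\|$. Accretivity gives
$$\|x_{n-1}-z\|-\|x_n-z\|\ge\frac{r_n}{\sigma_N}\langle j(x_n-z),x_0-z\rangle\ge\frac{r_n}{\sigma_N}(R-2L).$$
Summing yields $R\le3L$, and $\psi(x_0,\sigma_N)\le2R$.

(c) Use the convexity of $\phi$ and $\langle G(y_i),g_i-\bar g_i\rangle\ge0$.

(d) Assume $z_1\ne z_2$, and put $l=\|z-z_1\|$. The vectors $z-z_1$ and $Tz-z_1$ have norm at most $l+a$. The functional $j(z_2-z_1)$ equals $l$ on the first and is at least $l-a$ on the second. Apply (1.1). ∎

We now introduce an auxiliary time. Fix $\gamma\in(0,1)$. Given *nodes* $0=t_0<\dots<t_N=1$, extend each finite sequence linearly on the *pieces* $[t_{n-1},t_n]$, and by constants outside $[0,1]$. A sequence $z$ has *Hölder constant $L$* if
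$$\|z_n-z_m\|\le L(t_n-t_m)^\gamma\qquad(m<n).$$
Its extension satisfies the same bound, by convexity of the norm and concavity of $t^\gamma$.

Given at most three sequences with $V_{1/\gamma}(z^{(i)})\le L_i$, where $L_i>0$, we may take $t_n$ proportional to
$$\frac nN+\sum_i\Big(V_{1/\gamma}(z^{(i)}_0,\dots,z^{(i)}_n)/L_i\Big)^{1/\gamma}.\tag{1.3}$$
Then $z^{(i)}$ has Hölder constant $4L_i$, because $V_s^s$ is superadditive over adjacent intervals.

Let $\nu$ be the product of Lebesgue measure in $t\in\mathbb R$ and counting measure in $h\in\{1,\frac12,\frac14,\dots\}$. At a pair $(t,h)$, write
$$\Delta^+z=\frac{z(t+h)-z(t)}{h^\gamma},\qquad\Delta^-z=\frac{z(t)-z(t-h)}{h^\gamma}.$$

**Lemma 1.4.** *Let $Y:\mathbb R\to E^*$ and $w:\mathbb R\to E$ be Lipschitz, and constant on $(-\infty,0]$ and on $[1,\infty)$. Put*
$$Q(t,h)=h^{2\gamma-1}\big(\langle\Delta^-Y,\Delta^+w\rangle-\langle\Delta^+Y,\Delta^-w\rangle\big).$$
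*Then*
$$\Big|\int_0^1\langle Y-Y(0),w'\rangle\,dt\Big|\le2\operatorname{diam}Y\operatorname{diam}w+\int|Q|\,d\nu.$$

**Proof.** The averaged trapezoidal sum
$$F(h)=\frac1h\int_{\mathbb R}\Big\langle\frac{Y(t)+Y(t+h)}2-Y(0),\,w(t+h)-w(t)\Big\rangle dt$$
tends to the integral on the left as $h\to0$. We have $|F(2)|\le2\operatorname{diam}Y\operatorname{diam}w$, and expansion gives $F(h)-F(2h)=\frac14\int Q(t,h)\,dt$. Sum over $h$. ∎

Call a finite sequence $(\Delta)$ with nodes *$D$-regular*, where $D\ge1$, if $x$ and $w$ have Hölder constant 1 and the following holds. For all $m<n$ and all $(z,b)\in A$ with $z\ne x_m$, writing $\rho=(t_n-t_m)^\gamma$,
$$\psi(x_m,\sigma_n-\sigma_m)\le D\rho,\tag{1.4}$$
$$\langle j(x_m-z),k_n-k_m\rangle\ge-2\|b\|(\sigma_n-\sigma_m)-\frac{D\rho^q}{\|x_m-z\|^{q-1}}.\tag{1.5}$$
Every exact sequence with Hölder constant 1 is 6-regular. This follows from Lemma 1.3(a)–(c), with $\bar x_m=z$.

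**Lemma 1.5.** *Let $\gamma$ range over a compact subset of $(0,1)$. For each sufficiently large $m_0$, there are $\varepsilon_0,C>0$, uniform in $\gamma$, with the following property. Let $x$ be $D$-regular, $0<\varepsilon\le\min\{\varepsilon_0,1/D\}$ and $\delta=\varepsilon^{m_0}$. Outside a set $B$ with $\nu(B)\le C\log(1/\varepsilon)$, each pair $(t,h)$ satisfies one of two alternatives.*

(F) *The interval $[t-h,t+h]$ contains no node, and $\|\Delta^\pm z\|\le\varepsilon$ for every sequence $z$ with Hölder constant 1.*

(N) *For each $u\in\{t-h,t,t+h\}$, the interval $[u-\delta h,u+\delta h]$ lies in $[0,1]$ and meets only pieces shorter than $\delta h$. Moreover, with $\varsigma(u)=\sigma(u+\delta h)-\sigma(u-\delta h)$,*
$$|\langle j(x(u)-z),\Delta^\pm k\rangle|\le2\varepsilon\tag{1.6}$$
*whenever $(z,b)\in A$, $\|x(u)-z\|\ge\varepsilon h^\gamma$ and $\varsigma(u)\|b\|\le h^\gamma$.*

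*Outside $B$ we also have*
$$\|\Delta^\pm x\|\le\|\Delta^\pm w\|+3\varepsilon,\qquad\|x_n-x_m\|\le(\|\Delta^+w\|+4\varepsilon)h^\gamma,\tag{1.7}$$
*where $t_m,t_n$ are the first and last nodes in $[t,t+h]$, if there are any.*

**Proof.** Put $\alpha=\min\{q-1,1-\gamma\}$, so that $\gamma(1+\alpha)\le1$.

*Step 1. We extend (1.5) to real times.* For $s<t$, put $\rho=(t-s)^\gamma$ and $R=\|x(s)-z\|$. If $R>0$, then
$$\langle j(x(s)-z),k(t)-k(s)\rangle\ge-2\|b\|(\sigma(t)-\sigma(s))-CD\rho^{1+\alpha}R^{-\alpha}.\tag{1.8}$$
This is trivial if $R\le2\rho$. Otherwise split $[s,t]\cap[0,1]$ into an interval between nodes and at most two parts of pieces. On the first, use (1.5) and (1.2). On a part $I$ of the $n$th piece, whose length is $\ell$, use $\langle j(x_n-z),g_n\rangle\ge-r_n\|b\|$. Replacing this functional by $j(x(s)-z)$ costs at most
$$C|I|\ell^{\gamma-1}(\rho+\ell^\gamma)^\alpha R^{-\alpha}\le C\rho^{1+\alpha}R^{-\alpha}.$$

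*Step 2. The functionals in (1.6) nearly annihilate the fine increments of $k$.* Fix $(t,h)$ and rescale so that $h=1$. Let $(z,b)\in A$ satisfy $\|x(t)-z\|\ge\varepsilon$ and $\varsigma(t)\|b\|\le1$. For $|u-t|\le\delta$, put $v(u)=j(x(u)-z)$. For large $m_0$,
$$\|x(u)-z\|\ge\varepsilon/2,\qquad\|v(u)-v(u')\|\le C\varepsilon^{-1}|u-u'|^{\gamma\alpha}\le\varepsilon^2/8.$$
For dyadic $\tau\le\delta/2$, define on $[t-\delta,t+\delta-\tau]$
$$f_\tau(u)=\tau^{-\gamma}\langle v(u),k(u+\tau)-k(u)\rangle.$$
By (1.8), its negative part has integral at most $2\tau^{1-\gamma}+C\varepsilon^{-2}\tau^{\gamma\alpha}$.

To estimate $\int f_\tau$, divide the interval into $\lceil\tau^{-(1-\gamma)/2}\rceil$ equal parts and freeze $v$ on each. The integral of $k(u+\tau)-k(u)$ over one part has norm at most $2\tau$. Together these estimates give
$$\int|f_\tau|\le C\varepsilon^{-2}\tau^{\gamma\alpha(1-\gamma)/2}.$$
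We can therefore choose an integer $m\le C\log(1/\varepsilon)$, independent of $t,h,z,b$, with $2^{-m}\le\delta/2$ and
$$\int_{|u-t|\le\delta/2}\ \sum_{\tau\le2^{-m}}\big(|f_\tau(u)|+|f_\tau(u-\tau)|\big)\,du\le\delta\varepsilon^2/4.$$
On at least half of this interval the sum is at most $\varepsilon^2/2$. At those points,
$$|\langle v(t),k(u\pm\tau)-k(u)\rangle|\le\varepsilon^2\tau^\gamma\quad\text{for all dyadic }\tau\le2^{-m}h.\tag{1.9}$$

*Step 3. We count scales by volume.* Let $\Gamma(u,h)$ be the closed absolutely convex hull of the ball of radius $\varepsilon^2$ and the vectors $\tau^{-\gamma}(k(u\pm\tau)-k(u))$, for dyadic $\tau\le h$. These bodies increase with $h$ and lie in the ball of radius 2. Hence
$$F(u,h)=\log\frac{\operatorname{vol}\Gamma(u,2h)}{\operatorname{vol}\Gamma(u,2^{-m}h)}\ge0,\qquad\sum_hF(u,h)\le(m+1)d\log(2\varepsilon^{-2}).$$

Suppose that a pair $(z,b)$ as in Step 2 satisfies
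$$|\langle v(t),k(t+ih)-k(t)\rangle|>\varepsilon h^\gamma\quad\text{for some }i\in\{\pm1,\pm2\}.\tag{1.10}$$
At the points $u$ in (1.9), the maximum of $v(t)$ is at least $\varepsilon/4$ on the larger body and at most $\varepsilon^2$ on the smaller one. The volume of a symmetric convex body is at most its width times the volume of the corresponding central section. The larger body contains a double cone over that section of the smaller body. The volume ratio is thus at least $1/(4d\varepsilon)\ge\varepsilon^{-1/2}$.

Consequently, the mean of $F(\cdot,h)$ over $|u-t|\le\delta h/2$ is at least $\frac14\log(1/\varepsilon)$. Let $B_1$ be the set of pairs with $t\in[0,1]$ having this last property. By Fubini's theorem, $\nu(B_1)\le Cm$. For $t\in[0,1]$ and $(t,h)\notin B_1$, (1.10) is impossible.

*Step 4. We deal with long pieces.* Put $\ell_n=t_n-t_{n-1}$. Let $B_2$ consist of the pairs with $\operatorname{dist}(t,\{0,1\})\le3h$, and those for which some $n$ satisfies
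$$\delta h\le\ell_n,\qquad\operatorname{dist}(t,\{t_{n-1},t_n\})\le\min\{\ell_n,h/\delta\}.$$
Summing first over $h$ and then over $n$ gives $\nu(B_2)\le C\log(1/\delta)$. Let $B$ consist of the pairs for which one of $(t,h),(t\pm h,h)$ lies in $B_1\cup B_2$.

Take $(t,h)\notin B$. If $t\notin[0,1]$, then (F) holds. If one of the three intervals in (N) meets a piece of length at least $\delta h$, its center lies inside that piece, more than $h/\delta$ from the ends. Then (F) holds, since $\delta^{1-\gamma}\le\varepsilon$. Otherwise (N) holds by Step 3.

*Step 5. We prove (1.7).* Only case (N) needs an argument. Apply (1.4) to the union of the pieces meeting $[u-\delta h,u+\delta h]$. This gives
$$\psi(x(u),\varsigma(u))<\delta'h^\gamma,\qquad\delta'=7\varepsilon^{\gamma m_0-1}.\tag{1.11}$$
Rescale so that $h=1$. Label two adjacent points of $\{t-1,t,t+1\}$ as $u,u'$, with $\varsigma(u)\le\varsigma(u')$. There is $(z_1,b_1)\in A$ such that
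$$\|x(u')-z_1\|+\varsigma(u)\|b_1\|\le\delta'.\tag{1.12}$$
If $\|x(u)-x(u')\|\ge2\varepsilon$, then (1.6) and (1.2) give, for large $m_0$,
$$|\langle j(x(u)-x(u')),k(u)-k(u')\rangle|\le3\varepsilon.$$
Since $x=x_0+w-k$, the first part of (1.7) follows. The second follows because $t_m$ and $t_n$ are within $\delta h$ of $t$ and $t+h$. ∎

## 2 Main results

**Theorem 2.1.** *Let $E$ be of class (A) or (B), with no 1-complemented Euclidean plane. For every $s>1$ there is $C_s$ such that every exact sequence $x_0,\dots,x_N$, for any m-accretive operator and any steps, satisfies*
$$V_s(x)\le C_s\|x_N-x_0\|.$$

**Proof.** *Step 1.* Put $\theta=1/(d+\mu)$. We claim that
$$\psi(x_N,\tau)\le C(\tau/\sigma_N)^\theta\psi(x_0,\sigma_N),\qquad0<\tau\le\sigma_N.\tag{2.1}$$
Otherwise there is a sequence of examples with $\psi(x_0,\sigma_N)=1$ and
$$M=\max_{1\le n\le N,\ 0<\tau\le\sigma_n}(\sigma_n/\tau)^\theta\psi(x_n,\tau)\to\infty.$$
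The maximum is attained, since $\psi(x_n,\tau)\le\tau\|g_n\|/r_n$. At a maximizing pair, Lemma 1.3 gives $\psi(x_n,\tau)\le1$, and $\psi(x_n,\tau)\le2\tau/r_i$ for $i\le n$. Hence $\sigma_n/\tau\to\infty$ and $r_i\le2\sigma_n/M$.

Rescale so that $\tau=\psi(x_n,\tau)=1$, and keep the indices $i\le n$ with $\sigma_i\ge\sigma_n/2$. After relabelling, we have exact sequences whose steps have sum $S\to\infty$ and whose points satisfy
$$\psi(x_i,1)\ge1,\qquad\psi(x_i,\tau)\le2\tau^\theta\quad(0<\tau\le S).\tag{2.2}$$

Choose $(z,b)\in A$ with $\|x_0-z\|+S\|b\|\le3S^\theta$. Start $\bar x$ at $z$, and put $y=x-\bar x$. For large $S$, we have $\|g_i\|\ge r_i$ and $\|\bar g_i\|\le r_i/2$. Accretivity gives $\|y_i\|\le\|(y_i+y_{i-1})/2\|$. By (1.1),
$$\|y_{i-1}\|-\|y_i\|\ge c\,r_i^\mu\|y_0\|^{1-\mu}.$$
Thus $\sum r_i^\mu\le CS^{\theta\mu}=o(S)$. For fixed $\rho>0$, both the number and the sum of the steps exceeding $\rho$ are $o(S)$. Passing to blocks of consecutive indices, we may assume that $S\to\infty$, that the largest step $\rho$ tends to zero, and that (2.2) still holds.

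Consider the step function equal to $x_i$ on $[\sigma_i,\sigma_{i+1})$. Translate its middle time and its value there to zero. By (2.2) and Lemma 1.3(b), a subsequence converges locally uniformly to a curve $u:\mathbb R\to E$ with
$$\|u(t)-u(t')\|\le4|t-t'|^\theta,\qquad\operatorname{diam}u([t,t+2])\ge1/6.\tag{2.3}$$
For each $\tau>0$, Lemma 1.1 and (2.2) show that a subsequential limit $T_\tau$ of $J_\rho^{\lceil\tau/\rho\rceil}$ satisfies
$$T_\tau:E\to E\text{ is nonexpansive},\qquad T_\tau u(t)=u(t+\tau)\quad(t\in\mathbb R).\tag{2.4}$$
In particular, $\|u(t+\tau)-u(t)\|$ is nonincreasing in $t$. Replace $u$ by a subsequential limit of $u(\cdot+l)-u(l)$ as $l\to\infty$. Properties (2.3) and (2.4) persist, with new maps $T_\tau$. Now $\|u(t+\tau)-u(t)\|=f(\tau)$ is independent of $t$.

The points $u(0),u(\tau),\dots,u(l\tau)$ lie in a ball of radius $4(l\tau)^\theta$. Since $\theta d<1$, comparison of volumes gives $\inf_{l\ge1}f(l\tau)=0$. So $u(0)$ is a cluster point of its own $T_\tau$-orbit. By Lemma 1.2 it is periodic, and a positive integer multiple of $\tau$ is a period of $u$. Taking $\tau=1$ and $\tau=\sqrt2$ makes $u$ constant, contrary to (2.3). This proves (2.1).

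*Step 2.* Let $L=\operatorname{diam}x$ and $a=\|x_N-x_0\|$. Repeat the steps $r_1,\dots,r_N$ a total of $l$ times. The resulting sequence has diameter at most $L+2la$ and ends within $la$ of $x_0$. By (2.1) and Lemma 1.3(b),
$$L/2-la\le Cl^{-\theta}(L+2la).$$
A sufficiently large fixed $l$ yields
$$\operatorname{diam}x\le C\|x_N-x_0\|.\tag{2.5}$$

Suppose that $\operatorname{diam}x=1$ and that $K$ nonoverlapping index intervals have increments of norm at least $\kappa$. By (2.5), the points at their left ends are $c\kappa$-separated. Hence $K\le C\kappa^{-d}$. It follows that $V_{d+1}(x)\le C\operatorname{diam}x$.

*Step 3.* Fix $\gamma_1<1$. Suppose that, for some $\gamma\in[1/(d+1),\gamma_1]$ and $L\ge1$, all exact sequences satisfy
$$V_{1/\gamma}(x)\le L\operatorname{diam}x.\tag{2.6}$$
Take a sequence of diameter 1, with $K$ marked intervals as in Step 2. Choose nodes by (1.3), adding the term $K^{-1}\#\{\text{marked intervals ending at or before }n\}$. Then $x/(4L)$ has Hölder constant 1. Every marked interval has length at least $1/(3K)$, and at least half have length at most $2/K$.

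For dyadic $h\in[4/K,1]$, count the marked intervals inside $[t,t+h]$. This count is at most $3Kh$, vanishes for $t\notin[-1,1]$, and has integral at least $Kh/4$. It is therefore at least $Kh/16$ on a set of measure at least $1/24$.

On that set, (2.6) and (2.5) show that the increment of $x/(4L)$ between the first and last nodes of $[t,t+h]$ has norm at least $c\kappa K^\gamma L^{-2}h^\gamma$. Apply Lemma 1.5 with $\varepsilon=c'\kappa K^\gamma L^{-2}$. This is allowed for small $c'$, because $\kappa K^\gamma\le L$. By (1.7), all these pairs belong to $B$. Therefore
$$\frac{\log_2K-2}{24}\le C\log(1/\varepsilon),\qquad\text{so}\qquad\kappa\le CL^2K^{-\gamma-c_0}.$$
Here $c_0>0$ depends on $E$ and $\gamma_1$, but not on $\gamma$ or $L$.

This bounds the $K$th largest increment in any partition. Hence (2.6) holds, with a new constant, for every exponent smaller than $\gamma+c_0$. Finitely many repetitions reach $\gamma_1$. Together with (2.5), this proves the theorem. ∎

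**Theorem 2.2.** *Let $E$ be of class (A) or (B), with no 1-complemented Euclidean plane. Let $A$ be m-accretive and $z^*\in A^{-1}(0)$. Every finite or infinite sequence $(\Delta)$ satisfies*
$$V_q(x)\le C\big(\|x_0-z^*\|+V_q(w)\big),\tag{2.7}$$
*where $C$ depends only on $E$. If $V_q(w)<\infty$ and $\sum r_n=\infty$, then $\{x_n\}$ converges to a zero of $A$.*

**Proof.** Put $\gamma=1/q$ and fix a finite sequence $x$. For an index block $[m,n]$ and an exact sequence $\bar x$ on it, write
$$y=x-\bar x,\qquad W=V_q(w),\qquad\Omega=V_q(x)+V_q(\bar x)+W,$$
with all variations taken on that block. Let $D\ge2$ be the least number such that, for all blocks and all $\bar x$,
$$\Big|\sum_{m<i\le n}\langle G(y_i)-G(y_m),e_i\rangle\Big|\le DW^{1/2}\Omega^{q-1/2}.\tag{2.8}$$
It is finite, because each term is at most $CW\Omega^{q-1}$. We first bound $D$ in terms of $E$ alone.

*Step 1. Consequences of (2.8).* Suppose that $V_q(x),W\le\rho$ on a block. Start $\bar x$ at $x_m$, and put $a=\max\|y_i\|$. Theorem 2.1 gives $\Omega\le C(\rho+a)$. By Lemma 1.3(c),
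$$a^q\le CDW^{1/2}(\rho+a)^{q-1/2}.\tag{2.9}$$
Thus $a\le CD^2\rho$. Lemma 1.3(b), applied to $\bar x$, yields
$$\psi(x_m,\sigma_n-\sigma_m)\le CD^2\rho.\tag{2.10}$$

Next take $(z,b)\in A$, and put $\lambda=\|b\|(\sigma_n-\sigma_m)$. If $\lambda\ge\rho$, then (1.5) is trivial. Otherwise start $\bar x$ at $z$. Its length is at most $\lambda$, so $\Omega\le3\rho$. Lemma 1.3(c) and (2.8) give
$$\langle G(x_m-z),k_n-k_m\rangle\ge-\lambda\|x_m-z\|^{q-1}-CD\rho^q.$$
Consequently, any block is $CD^2$-regular whenever its nodes give $x$ and $w$ Hölder constant 1.

*Step 2. The bound on $D$.* Take a block with $W>0$, relabel it $[0,N]$, and fix $\bar x$. Put $\eta=W/\Omega$. Choose nodes by (1.3) and divide all vectors by $4\Omega$. Then $x,\bar x,w$ have Hölder constants $1,1,\eta$.

Let $Y(t)=G(y(t))$. The sum in (2.8) differs from $\int\langle Y-Y(0),w'\rangle$ by at most $C\eta$. The proof of Lemma 1.4 needs only continuity of $Y$, so that lemma applies in both classes. It suffices to show
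$$\int|Q|\,d\nu\le C\eta^{1/2}\log D.\tag{2.11}$$
Indeed, minimality then gives $D\le\max\{2,C\log D\}$, which bounds $D$. Note that $Q=0$ for $t\notin[-1,2]$.

In class (B), $G$ acts on coordinates by $\varphi(a)=|a|^{p-1}\operatorname{sgn}a$. Put $\chi(a)=\min\{|a|^{p-1},|a|^{p-2}\}$, with $\chi(0)=0$. Then
$$|\varphi(a)-\varphi(a')|\le C(\chi(a)+\chi(a'))\quad\text{if }|a-a'|\le2.$$
Writing $y^i$ for the coordinates, we get
$$|Q(t,h)|\le C\eta\sum_{i=1}^d\ \sum_{u\in\{t-h,t,t+h\}}\chi(y^i(u)/h^\gamma).$$
Since $\sum_h\chi(a/h^\gamma)\le C$ for every real $a$, a change of variable gives $\int|Q|\,d\nu\le C\eta$.

Now consider class (A), where $\gamma=1/2$ and $|Q|\le C\eta$. Let $\varepsilon\le cD^{-2}$. Remove the exceptional sets of Lemma 1.5 for $x$ and $\bar x$. Remove also the pairs with $t\in[-1,2]$ such that
$$\varepsilon\le\|y(u)\|/\sqrt h\le1/\varepsilon\quad\text{for some }u\in\{t-h,t,t+h\}.$$
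The total measure removed is at most $C\log(1/\varepsilon)$. We claim that at every remaining pair,
$$|Q|\le C\varepsilon^{\beta/2}.\tag{2.12}$$

Rescale so that $h=1$. The claim is clear in case (F), and when all three values of $\|y\|$ are below $\varepsilon$. Since $\|\Delta^\pm y\|\le2$, we may assume that (N) holds and that all three exceed $1/\varepsilon$.

Put $H_0=H(y(t))$. By (1.7), $\|\Delta^\pm\bar x\|\le3\varepsilon$, so
$$\Delta^\pm Y=H_0\Delta^\pm x+O(\varepsilon^\beta).$$
As $H_0$ is symmetric and $\Delta^\pm w=\Delta^\pm x+\Delta^\pm k$, it follows that
$$Q=\langle H_0\Delta^-x,\Delta^+k\rangle-\langle H_0\Delta^+x,\Delta^-k\rangle+O(\varepsilon^\beta).\tag{2.13}$$

For either adjacent pair of times, choose $u,u',z_1,b_1$ as in (1.12). Applying (1.11) to $\bar x$, choose $(z_2,b_2)\in A$ with
$$\|\bar x(u)-z_2\|+\varsigma(u)\|b_2\|\le\delta'.$$
Put
$$R=\|x(u)-z_2\|\ge\frac1{2\varepsilon},\qquad v=\frac{x(u)-z_2}R,\qquad a=x(u)-z_1.$$
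The point $z'=(z_2+R\sqrt\varepsilon\,z_1)/(1+R\sqrt\varepsilon)$ lies in $[z_1,z_2]$ and satisfies
$$x(u)-z'=\frac{v+\sqrt\varepsilon\,a}{R^{-1}+\sqrt\varepsilon},\qquad\|x(u)-z'\|\ge2,\qquad\|z'-z_1\|\le\frac2{\sqrt\varepsilon}.$$
The resolvent $J_{\varsigma(u)}$ moves $z_1$ and $z_2$ by at most $\delta'$. If $m_0$ is fixed large enough, Lemma 1.3(d) shows that $z=J_{\varsigma(u)}z'$ is within $\varepsilon$ of $z'$.

We may thus apply (1.6) to both $(z_2,b_2)$ and $(z,(z'-z)/\varsigma(u))$. With (1.2), this gives
$$\langle G(v),\Delta^\pm k\rangle=O(\varepsilon),\qquad\langle G(v+\sqrt\varepsilon\,a),\Delta^\pm k\rangle=O(\varepsilon).$$
Subtract and divide by $\sqrt\varepsilon$ to obtain $\langle H(v)a,\Delta^\pm k\rangle=O(\varepsilon^{\beta/2})$. Also $H(v)=H_0+O(\varepsilon^\beta)$ and $a=x(u)-x(u')+O(\varepsilon)$. Substitution in (2.13) proves (2.12).

Choosing $\varepsilon=c\min\{D^{-2},\lambda^{2/\beta}\}$, we conclude that
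$$\nu\{|Q|>\lambda\}\le C\big(\log D+\log^+(1/\lambda)\big).$$
Integration over $0<\lambda<C\eta$ gives (2.11). From now on, $D$ is bounded by a constant depending only on $E$.

*Step 3. The variation estimate.* By homogeneity, it is enough to rule out
$$V_q(x)=1,\qquad\|x_0-z^*\|+V_q(w)\le\eta$$
for some small $\eta$ depending only on $E$. Choose nodes by (1.3) and divide by 4. Then $x,w$ have Hölder constants $1,\eta$, and $V_q(x)^q\ge1/16$.

Put $\xi=C\eta^{1/(2q)}$, with $C$ large. By (2.9), on each block $[m,n]$, the exact sequence starting at $x_m$ satisfies
$$\max\|x_i-\bar x_i\|\le\xi(t_n-t_m)^\gamma.\tag{2.14}$$
Lemma 1.3(c) and (2.8), with $\bar x\equiv z^*$, also give $\operatorname{diam}x\le\xi$.

Take a partition attaining $V_q(x)$. Call one of its time intervals $I$ *fast* if its increment has norm at least $(|I|/32)^\gamma$. The other intervals contribute at most $1/32$ to $V_q(x)^q$. Hence the fast intervals have total length at least $1/32$. Each has length at most $32\xi^q$.

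Fix $M\ge2$, put $\kappa=(64M)^{-\gamma}$, and take $\eta$ small in terms of $M$. For each fast $I$, choose a dyadic $h_I\in[M|I|,2M|I|)$, and let
$$S_I=\{(t,h_I):I\subset[t,t+h_I]\}.$$
Then $\sum_I\nu(S_I)\ge(M-1)/32$.

Let $(t,h)\in S_I$, and apply (2.14) to the block of all nodes in $[t,t+h]$. The exact sequence has diameter at most $3h^\gamma$, and its increment on $I$ has norm at least $\kappa h^\gamma/2$. This has two consequences.

First, Theorem 2.1 with $s=(1+q)/2$ shows that $(t,h)$ belongs to at most $C\kappa^{-s}\le CM^{s/q}$ of the sets $S_I$.

Second, by (2.5) and (2.14), the increment of $x$ over the whole block has norm at least $c\kappa h^\gamma$. By (1.7), the pair $(t,h)$ lies in the exceptional set for $\varepsilon=c'\kappa$, which has measure at most $C\log M$.

Therefore
$$(M-1)/32\le CM^{s/q}\log M.$$
Since $s<q$, this fails for large $M$. This proves (2.7) for finite sequences, and hence for infinite ones.

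*Step 4. Convergence.* Let $V_q(w)<\infty$. By (2.7) and superadditivity, the variations of $x$ and $w$ on $[m,\infty)$ tend to zero. In particular, $x_n$ converges to some $x^*$. If $\sum r_n=\infty$, then (2.10) gives $\psi(x_m,1)\to0$. Thus $\psi(x^*,1)=0$, and Lemma 1.3(b) yields $J_1x^*=x^*$. ∎

Call $\{e_n\}$ *tolerated* if $(\Delta)$ converges to a zero for every m-accretive operator having one, every $x_0$, and all steps with $\sum r_n=\infty$.

**Theorem 2.3.** *Let $E$ be of class (A) or (B).*

(a) *If $E$ has no 1-complemented Euclidean plane, then $\{e_n\}$ is tolerated if and only if $V_q(w)<\infty$.*

(b) *If $E$ has such a plane, the zero error sequence is not tolerated.*

**Proof.** (a) Sufficiency is Theorem 2.2. Suppose that $V_q(w)=\infty$. If $w$ is unbounded, take $A=0$. Assume from now on that $w$ is bounded.

There are two linearly independent unit vectors $v$, each with a linear functional $f$, such that $f(v)=1$ and
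$$\|x\|-f(x)\ge c\,\frac{\operatorname{dist}(x,\mathbb Rv)^q}{\|x\|^{q-1}},\qquad x\ne0.\tag{2.15}$$
In class (B), take coordinate vectors and coordinate functionals. In class (A), John's theorem [7] provides a Euclidean norm $|\cdot|\le\|\cdot\|$ with equality on a spanning set of unit vectors. For such a vector, take $f=(\cdot,v)$ and use $|x|-f(x)\ge|x-f(x)v|^2/(2|x|)$.

For one of the two vectors, the image of $w$ under the quotient map $\pi:E\to E/\mathbb Rv$ has infinite $q$-variation. Choose $1\le n_0<n_1<\cdots$ with
$$\sum_i\|\pi(w_{n_i}-w_{n_{i-1}})\|^q=\infty.$$
Let $Ax=x-\|x\|v$. This operator is m-accretive, because $x\mapsto\|x\|v$ is nonexpansive, and $A0=0$. Take $r_n=1$ at the indices $n_i$, and $r_n=2^{-n}$ elsewhere. Then
$$f(x_n)=f(x_0+w_n)+\sum_{i\le n}r_i\big(\|x_i\|-f(x_i)\big).$$
If $x$ were bounded, (2.15) would give $\sum_i\|\pi x_{n_i}\|^q<\infty$. But
$$\pi(w_{n_i}-w_{n_{i-1}})=2\pi x_{n_i}-\pi x_{n_{i-1}}+\sum_{n_{i-1}<n<n_i}2^{-n}\pi x_n,$$
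which contradicts the choice of the $n_i$. So $x$ is unbounded.

(b) Let $P$ be a norm-one projection onto a Euclidean plane $F$, and let $U$ be a right-angle rotation of $F$. The operator
$$A=\{(z,Uz+b):z\in F,\ b\in\ker P\}$$
has the everywhere defined nonexpansive resolvents $J_r=(I+rU)^{-1}P$. It is therefore m-accretive, and its only zero is $0$. For $0\ne x_0\in F$ and $r_n=1/n$, the exact iterates satisfy
$$\|x_n\|=\|x_0\|\prod_{i\le n}(1+i^{-2})^{-1/2},$$
which does not tend to zero. ∎

In $\ell_p^d$, the error class is unchanged under the two stronger step conditions used in [17].

**Corollary 2.4.** *Let $E=\ell_p^d$, with $2\le d<\infty$, $1<p<\infty$ and $p\ne2$. Fix any one of the conditions*
$$\sum r_n=\infty,\qquad\liminf r_n>0,\qquad r_n\to\infty.$$
*Then $(\Delta)$ converges to a zero for every m-accretive operator having one, every $x_0$, and all steps satisfying that condition, if and only if $V_{\min\{p,2\}}(w)<\infty$.*

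**Proof.** A 1-complemented plane in $\ell_p^d$ is isometric to $\ell_p^2$ [14, Theorem 2.a.4], and so is not Euclidean. Sufficiency follows from Theorem 2.2.

For necessity, we may again assume that $w$ is bounded and $V_q(w)=\infty$. After permuting coordinates, the functional $\pi x=x^2-ax^1$ gives $V_q(\pi w)=\infty$, where $a=0$ if $p<2$, and $a$ is one of $\pm1$ if $p>2$.

Let $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$ and $u_t=(-\varphi(t),1,0,\dots,0)$. The number $\langle j(x),u_t\rangle$ has the sign of $x^2-tx^1$. Hence, for dyadic $\theta\le1$, the operator
$$A_\theta x=(\pi x-\theta x^1)_+u_{a+\theta}-(-\pi x-\theta x^1)_+u_{a-\theta}$$
is accretive. Let $P_\theta(x)$ be the sum of the two positive parts, and put $f(x)=x^1+\varphi(a)x^2$. Then
$$-f(A_\theta x)\ge\theta^{q-1}P_\theta(x),\qquad\|A_\theta x\|\le CP_\theta(x),\qquad|\pi x|\le\theta|x^1|+P_\theta(x).\tag{2.16}$$

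Choose $0=n_0<m_1<n_1<m_2<\cdots$ so that the numbers $d_i=|\pi(w_{n_i}-w_{m_i})|$ are positive and $\sum d_i^q=\infty$. Choose dyadic $\theta_i\le1$ with
$$\theta_i/d_i\to0,\qquad\sum\theta_i^{q-1}d_i=\infty.$$
Set $\theta(n)=\theta_i$ for $n_{i-1}<n\le n_i$. Each value occurs finitely often. We can therefore choose $\lambda_\theta\in(0,\theta]$, successively for $\theta=1,\frac12,\dots$, so that
$$r_n=\frac1{\theta(n)^2\lambda_{\theta(n)}}\quad\text{satisfies}\quad\sum_nr_n\sum_{\theta<\theta(n)}\lambda_\theta<\infty.\tag{2.17}$$
Then $r_n\to\infty$. The operator $A=\sum_\theta\lambda_\theta A_\theta$ is Lipschitz and accretive on $E$, hence m-accretive, and $A0=0$.

Suppose that $x$ is bounded. Then $f(k_n)$ is bounded, so
$$\sum_nr_n\sum_\theta\lambda_\theta\theta^{q-1}P_\theta(x_n)<\infty.$$
By (2.16) and (2.17), it follows that $|\pi x_n|=O(\theta(n))$ and $\sum\theta(n)^{q-1}\|g_n\|<\infty$. The first estimate implies $d_i\le C\sum_{m_i<n\le n_i}\|g_n\|$ for large $i$. The second then gives $\sum\theta_i^{q-1}d_i<\infty$, a contradiction. ∎

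## 3 Applications

We apply Theorem 2.2 first to an explicit iteration and then to random errors.

**Theorem 3.1.** *Let $E$ be of class (A) or (B), with no 1-complemented Euclidean plane. Let $T:E\to E$ be nonexpansive with a fixed point, and let*
$$x_n=(1-\lambda_n)x_{n-1}+\lambda_nTx_{n-1}+e_n,\qquad\lambda_n\in(0,1).$$
*Assume that*

(a) $\sum\lambda_n=\infty$ *and* $\sum\lambda_n^{q/(q-1)}<\infty$;

(b) *the partial sums of $\{e_n\}$ have finite $q$-variation.*

*Then $\{x_n\}$ has finite $q$-variation and converges to a fixed point of $T$.*

**Proof.** The sequence has the form $(\Delta)$ with $A=I-T$, steps $\lambda_n$, and errors $e_n+\lambda_n(Ax_n-Ax_{n-1})$. By Hölder's inequality, the norms of the additional errors on $[m,N]$ have sum at most
$$2\Big(\sum_{n>m}\lambda_n^{q/(q-1)}\Big)^{1-1/q}V_q(x_m,\dots,x_N).$$
For large $m$, this term is absorbed by the left side of (2.7), uniformly in $N$. Hence $V_q(x)<\infty$, and the additional errors are summable. Theorem 2.2 now gives convergence. ∎

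**Theorem 3.2.** *Let $E$ be of class (A), with no 1-complemented Euclidean plane; for instance, $E=\ell_p^d$ with $2<p<\infty$. Let $\{e_n\}$ be random vectors. Assume that*

(a) *in some basis, $\mathbb E(e_m^ie_n^i)=0$ for every coordinate $i$ and all $m\ne n$;*

(b) $\sum\mathbb E\|e_n\|^2\log^2(n+1)<\infty$.

*Then, on a single event of probability one, $(\Delta)$ converges to a zero for every m-accretive operator having one, every initial point and all steps with $\sum r_n=\infty$.*

**Proof.** By [13, Theorem 3], the partial sums of orthogonal real random variables $\xi_n$ have finite 2-variation almost surely if $\sum\mathbb E\xi_n^2\log^2(n+1)<\infty$. Apply this to each coordinate, and use Theorem 2.2. ∎

No martingale property is required in Theorem 3.2. The operator and the steps may depend on the entire error sequence.
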